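# Minimax-Optimal Information Measures for the Multi-Class F-Score and Other Class-Averaged Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Fano's and Hellman's inequalities confine the Bayes error rate to a band determined by the conditional entropy. We find the narrowest such band for every criterion that averages, over the classes, a continuous non-decreasing function of precision and recall that vanishes at zero recall. The width is minimized over all generalized entropies, which may depend on the class priors, and is taken in the worst case over the priors and the number of classes $m$. Classifiers may randomize and may predict an unscored negative class.

*One entropy attains the optimal width, and no collection of $o(m)$ entropies improves on it as $m\to\infty$.* For the macro F-score the optimal measure is explicit and the width is about $0.2026$. This constant is also the limit for equally frequent classes, where the width for Shannon's entropy comes arbitrarily close to $1$. It can be beaten with $50m$ entropies. For the mean Jaccard index the optimal width is about $0.175$, and the width is zero only for cost-sensitive criteria. We also show that Pearson's $\chi^2$ gives an F-score guarantee within a factor of two of the best possible in this worst-case sense.

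**Keywords:** macro F-score, Jaccard index, conditional entropy, Infomax, lower/upper bound

## 1. Introduction

The Infomax principle (Linsker, 1988) prefers the representation that leaves the least uncertainty about the class label. Its usual justification is that the Bayes error rate lies between two increasing functions of the conditional entropy (Fano, 1961; Hellman and Raviv, 1970; Feder and Merhav, 1994). The distance between these two bounds limits what can be lost by selecting features according to entropy.

Zhao, Edakunni, Pocock and Brown (2013) asked whether this argument survives a change of performance criterion. For two classes, they derived tight entropy bounds on the optimal balanced error rate, cost-sensitive risk and F-score. They showed that Shannon's entropy can select the wrong feature for the last two, and constructed a replacement for cost-sensitive risk. They left two problems open: to find a proper information measure for the F-score, and to treat more than two classes.

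Related work supplies part of the picture. The Bayes risk of any per-example loss is a generalized conditional entropy (DeGroot, 1962; Grünwald and Dawid, 2004). Nguyen, Wainwright and Jordan (2009) and Duchi, Khosravi and Ruan (2018) characterized when two such losses order all quantizers in the same way. The F-score, however, is not an average of per-example losses. For criteria of this kind, Kotłowski and Dembczyński (2015) and Narasimhan et al. (2022) study how to learn a good classifier from a given representation. They do not compare representations. The following question therefore remains: *given a multi-class criterion, which information measure best predicts its optimal value, and how well can it do so?*

We answer this question for all continuous, non-decreasing functions of precision $p$ and recall $r$ that vanish at $r=0$, averaged over the classes. "Best" refers throughout to the worst case over the number of classes and their priors. Unlike the F-score bounds of Zhao et al., our measures use the priors. This is natural in feature selection, where all candidate features share one label.

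For example, take $m$ classes with priors $\pi_k$ and posteriors $\eta_k(\mathsf x)$, and allow classifiers to randomize and to abstain. The maximum macro F-score then satisfies

$$
I\;\le\;\overline{\mathrm{FSC}}\;\le\;I+2b_*^2,
\qquad
I=\mathbb E\max_{k}\frac{2\big(\sqrt{\eta_k(\mathsf x)}-b_*\big)_+^2}{m\pi_k},
$$

where $b_*\approx0.31826$ and $2b_*^2\approx0.2026$. Conversely, suppose the classes are equally frequent and any $d$ entropies are given. Then there are two features on which all $d$ entropies agree exactly, while their maximum F-scores differ by at least $2b_*^2-O(\sqrt{d/m})$. Table 1 lists the optimal widths for other criteria.

| Criterion | Score of one class | Optimal width |
|---|---|---|
| Balanced accuracy, class-dependent costs | $r$ | $0$ |
| Jaccard index | $pr/(p+r-pr)$ | $\approx0.175$ |
| F-score | $2pr/(p+r)$ | $\approx0.2026$ |
| Geometric mean | $\sqrt{pr}$ | $1/4$ |
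| Break-even score | $\min\{p,r\}$ | $1/4$ |

Table 1: Least worst-case distance between upper and lower bounds in terms of a conditional entropy.

### 1.1 Paper Outline

After the background in Section 2, we proceed in three steps.

1. We associate with each criterion a planar convex region, defined by a one-class problem (Section 3).
2. We turn lines bounding that region into bounds that hold for any number of classes (Section 4).
3. We realize each point of the region, approximately, by two tasks that the given entropies cannot distinguish (Section 5).

Section 6 computes the optimal measures for the F-score and the Jaccard index. Section 7 draws the consequences for Infomax, and Section 8 concludes.

## 2. Background

### 2.1 Classification Tasks and Classifiers

The labels are $0,1,\dots,m$. Class $0$ is the negative class and is not scored. A *task* is a pair $T=(\mu,\eta)$, where $\mu$ is the distribution of the feature $\mathsf x$ and $\eta_k(x)=\Pr\{\mathsf y=k\mid\mathsf x=x\}$. The priors $\pi_k=\int\eta_k\,d\mu$ are positive for $k\ge1$. We allow $\pi_0=0$, in which case predicting $0$ means abstaining. We write $t_+=\max\{t,0\}$.

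A *classifier* predicts class $k\ge1$ at $x$ with probability $z_k(x)$, where $\sum_{k\ge1}z_k\le1$. Its precision and recall on class $k$ are

$$
p_k=\frac{\int z_k\eta_k\,d\mu}{\int z_k\,d\mu},
\qquad
r_k=\frac{\int z_k\eta_k\,d\mu}{\pi_k},
$$

with $0/0=0$. Randomization is equivalent to appending an independent uniform variable to $\mathsf x$, which does not change the posteriors. From now on, sums and maxima over $k$ run from $1$ to $m$.

### 2.2 Class-Averaged Criteria

A *criterion* is a continuous function $\psi:[0,1]^2\to[0,1]$, non-decreasing in each argument, with $\psi(p,0)=0$ and $\psi(1,1)=1$. Given weights $w_k\ge0$ with sum $1$, the score of a classifier and the maximum score of a task are

$$
\mathrm{SC}=\sum_k w_k\,\psi(p_k,r_k),
\qquad
\overline{\mathrm{SC}}(T)=\sup_z\mathrm{SC}.
$$

The *macro average* has $w_k=1/m$. For the F-score we write $\overline{\mathrm{FSC}}$; the case $m=1$ is the one studied by Zhao et al. (2013). When $\pi_0=0$ and $\psi=r$, the quantity $1-\mathrm{SC}$ is the balanced error rate or a normalized cost-sensitive risk, according to the weights.

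Forbidding the prediction $0$ lowers $\overline{\mathrm{SC}}$ by at most $1/m$, because all such predictions can be redirected to the class of least weight. Our bounds therefore also apply, up to $1/m$, when a scored class must always be predicted.

### 2.3 Conditional Entropies and Their Width

**Definition 1** *Fix $m$, the priors and the weights. A* statistic *is a quantity $\mathbb E\,h(\eta(\mathsf x))$, where $h$ is a bounded measurable function on the probability simplex. It is a* conditional entropy *if $h$ is concave. The* width *of a list of statistics is the supremum of $|\overline{\mathrm{SC}}(T)-\overline{\mathrm{SC}}(T')|$ over tasks with the given priors on which every statistic in the list agrees.*

Thus the width is the largest vertical distance between the tight lower and upper bounds on $\overline{\mathrm{SC}}$ in terms of the list. The function $h$ may depend on $m$, $\pi$, $w$ and $\psi$. Statistics include Shannon's entropy, weighted entropies, and the Bayes risk of every bounded per-example loss.

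A *generator* is a convex function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0$. We always write $g(p)=\varphi(p)/p$ and $g(0)=0$. The function $g$ is bounded and non-decreasing, and it is continuous on $(0,1)$. Our information measures have the form

$$
I_\varphi(T)=\mathbb E\max_k\frac{w_k}{\pi_k}\,\varphi(\eta_k(\mathsf x)). \tag{1}
$$

The integrand is convex in $\eta$, so $\varphi(1)-I_\varphi$ is a conditional entropy.

## 3. Profiles and the Main Theorem

Consider a single class. We record what fraction of its objects is seen at each posterior value, on the part of the feature space made available to that class.

**Definition 2** *A* profile *is a finitely supported non-negative measure $\rho$ on $(0,1]$ of mass $|\rho|\le1$. A* selection *from $\rho$ is a measure $0\le\sigma\le\rho$. Its recall is $|\sigma|$ and its precision is $p_\sigma=|\sigma|/\int p^{-1}d\sigma$. The* value *of $\rho$ is*

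$$
V(\rho)=\max_{0\le\sigma\le\rho}\psi(p_\sigma,|\sigma|).
$$

*The region $\mathcal R$ consists of all points $(s,f)=(\mathbb EV(\rho),\mathbb EV(\rho'))$, where $\rho$ and $\rho'$ are random profiles that take finitely many values and have the same mean $\bar\rho$. We call $(\rho,\rho')$ a* witness *for $(s,f)$, and $\int p^{-1}d\bar\rho$ its* load.

With $\delta_p$ the unit mass at $p$, we have $V(r\delta_p)=\psi(p,r)$. Mixing witnesses shows that $\mathcal R$ is convex, and it contains $(0,0)$ and $(1,1)$. Define

$$
\Delta=\sup_{(s,f)\in\mathcal R}(s-f),
\qquad
\gamma(t)=\inf\{f:(s,f)\in\mathcal R,\ s\ge t\}.
$$

The function $\gamma$ is convex and non-decreasing on $[0,1]$, with $0\le\gamma(t)\le t$.

**Example 1** Let $\rho=t\delta_t$, so that every class can be detected with precision and recall $t$. Let $\rho'=\delta_t$ with probability $t$, and $\rho'=0$ otherwise. The same evidence is now concentrated on a fraction $t$ of the classes. The two means agree and the load is $1$. Hence $(\psi(t,t),\,t\,\psi(t,1))\in\mathcal R$. For the F-score this point is $(t,\,2t^2/(1+t))$.

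The main theorem says that such redistribution of evidence among the classes accounts exactly for the worst-case error of the best information measure.

**Theorem 3 (optimal information measures)** *Let $\psi$ be any criterion.*

*(a) There are a generator $\varphi$ and a constant $c$, depending only on $\psi$, such that for all $m$, all weights and all tasks,*

$$
c+I_\varphi\le\overline{\mathrm{SC}}\le c+I_\varphi+\Delta .
$$

*(b) For each $t\in(0,1)$ there is a generator $\varphi$, depending only on $\psi$ and $t$, such that $\overline{\mathrm{SC}}(T)\ge t$ and $I_\varphi(T')\ge I_\varphi(T)$ imply $\overline{\mathrm{SC}}(T')\ge\gamma(t)$.*

*(c) If $p\mapsto p\,\psi(p,r)$ is convex for every $r$, the generators in (a) and (b) can be taken to be multiples of*

$$
\varphi_a(p)=p\sup_{0<r\le1}\frac{(\psi(p,r)-a)_+}{r} \tag{2}
$$

*for suitable $a\ge0$.*

*(d) For each $(s,f)\in\mathcal R$ and $\varepsilon>0$ there are $\kappa\in(0,1]$ and $C$ with the following property. Let $d\ge1$, $m\ge Cd$, $w_k=1/m$ and $\pi_k=\kappa/m$. Given any $d$ statistics, there are tasks $T,T'$ with these priors on which all $d$ statistics agree, and*

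$$
\overline{\mathrm{SC}}(T)\ge s-\varepsilon,
\qquad
\overline{\mathrm{SC}}(T')\le f+\varepsilon .
$$

*If $(s,f)$ has a witness of load at most $1$, one can take $\kappa=1$.*

By (a), choosing among candidate features the one with the largest $I_\varphi$ loses at most $\Delta$. By (d), neither $\Delta$ nor any value $\gamma(t)$ can be improved, even by an arbitrary rule based on $o(m)$ statistics.

## 4. Bounds on the Maximum Score in Terms of One Conditional Entropy

We first reduce multi-class bounds to two conditions on a single class.

**Lemma 4** *Let $\varphi$ be a generator, $\lambda>0$ and $\beta,c\in\mathbb R$. Suppose that*

$$
\lambda\psi(p,r)-\beta\le c+r\,g(p)\qquad(0<p\le1,\ 0\le r\le1), \tag{A}
$$

$$
c+\int g\,d\rho\le V(\rho)\qquad\text{for every profile }\rho. \tag{B}
$$

*Then every task satisfies $\lambda\overline{\mathrm{SC}}-\beta\le c+I_\varphi\le\overline{\mathrm{SC}}$. Moreover, $f\ge\lambda s-\beta$ on $\mathcal R$.*

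**Proof** Take any classifier. Since $\sum_kz_k\le1$ and $\varphi\ge0$, Jensen's inequality gives

$$
I_\varphi\ge\sum_k\frac{w_k}{\pi_k}\int z_k\,\varphi(\eta_k)\,d\mu
\ge\sum_k\frac{w_k}{\pi_k}\,\varphi(p_k)\int z_k\,d\mu
=\sum_kw_k\,r_k\,g(p_k).
$$

Together with (A), this proves the first inequality. (If $p_k=0$ then $r_k=0$, and we use (A) with $r=0$.)

For the second, let $\mathcal X_k$ be the set on which $k$ is the first index attaining the maximum in (1). Fix $n$, put $q_k=\lfloor n\eta_k\rfloor/n$, and define profiles by

$$
\rho_k(\{p\})=\Pr\{\mathsf x\in\mathcal X_k,\ q_k(\mathsf x)=p\mid\mathsf y=k\},
\qquad p\in\{\tfrac1n,\dots,1\}.
$$

Given selections $\sigma_k\le\rho_k$, predict $k$ on $\mathcal X_k\cap\{q_k=p\}$ with probability $\sigma_k(\{p\})/\rho_k(\{p\})$. These rules are compatible because the sets $\mathcal X_k$ are disjoint. Class $k$ obtains recall $|\sigma_k|$, and its precision is at least $p_{\sigma_k}$ because $\eta_k\ge q_k$. By (B),

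$$
\overline{\mathrm{SC}}\ge\sum_kw_kV(\rho_k)
\ge c+\sum_k\frac{w_k}{\pi_k}\int_{\mathcal X_k}\eta_k\,g(q_k)\,d\mu .
$$

As $n\to\infty$ we have $g(q_k)\to g(\eta_k)$ pointwise, since $q_k=\eta_k$ when $\eta_k\in\{0,1\}$. By bounded convergence, the right side tends to $c+I_\varphi$.

Finally, for a non-zero selection $\sigma\le\rho$, apply Jensen's inequality to $\varphi$ under the probability measure proportional to $p^{-1}d\sigma$. This gives

$$
|\sigma|\,g(p_\sigma)\le\int g\,d\sigma\le\int g\,d\rho. \tag{3}
$$

Hence $\lambda V(\rho)-\beta\le c+\int g\,d\rho\le V(\rho)$ for all profiles. Averaging over a witness yields $\lambda s-\beta\le c+\int g\,d\bar\rho\le f$. ∎

The last conclusion of Lemma 4 is also sufficient for a generator to exist.

**Lemma 5** *If $\lambda>0$ and $f\ge\lambda s-\beta$ on $\mathcal R$, then (A) and (B) hold for some generator and some constant $c$.*

**Proof** Consider the vector space of pairs $(t,\nu)$, with $t\in\mathbb R$ and $\nu$ a finitely supported signed measure on $(0,1]$. It is spanned by the pairs $(1,\rho)$ with $\rho$ a profile. Define

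$$
P(v)=\inf\Big\{\sum_j\alpha'_jV(\rho'_j)-\sum_i\alpha_i\big(\lambda V(\rho_i)-\beta\big)\Big\},
$$

where the infimum is over finite representations $v=\sum_j\alpha_j'(1,\rho'_j)-\sum_i\alpha_i(1,\rho_i)$ with non-negative coefficients.

After normalization, a non-trivial representation of $0$ is a witness. Its cost is therefore non-negative, and $P(0)=0$. Adding a fixed representation of $-v$ shows that $P(v)>-\infty$. Thus $P$ is finite and sublinear, and the Hahn–Banach theorem gives a linear functional $\Lambda\le P$. Put $c=\Lambda(1,0)$ and $g_0(p)=\Lambda(0,\delta_p)$. Evaluating $\Lambda$ at $\pm(1,\rho)$, we obtain

$$
\lambda V(\rho)-\beta\le c+\int g_0\,d\rho\le V(\rho). \tag{4}
$$

We may replace $g_0$ by its positive part. The left inequality is clearly preserved. For the right one, apply (4) to the restriction of $\rho$ to $\{g_0>0\}$, whose value is at most $V(\rho)$.

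It remains to obtain convexity. Set $g_0(0)=0$ and

$$
\varphi(p)=\inf\Big\{\sum_i\alpha_i\,p_i\,g_0(p_i):\ p=\sum_i\alpha_ip_i\Big\},
$$

the infimum being over finite convex combinations of points of $[0,1]$. This is a generator with $g\le g_0$, so (B) holds.

Given such a combination for $p>0$, and given $r\in(0,1]$, consider the profile $\rho=(r/p)\sum_{p_i>0}\alpha_ip_i\delta_{p_i}$. It has mass $r$ and precision at least $p$, so $V(\rho)\ge\psi(p,r)$. By (4),

$$
\lambda\psi(p,r)-\beta\le c+\frac rp\sum_i\alpha_i\,p_i\,g_0(p_i).
$$

Taking the infimum proves (A) for $r>0$. The case $r=0$ is (4) with $\rho=0$. ∎

**Proof of Theorem 3(a)–(c)** For (a), apply the two lemmas with $\lambda=1$ and $\beta=\Delta$.

Part (b) is trivial if $\gamma(t)=0$; the zero generator $\varphi_1$ will do. Otherwise let $\lambda$ be a subgradient of $\gamma$ at $t$. It is positive because $\gamma(0)=0$. On $\mathcal R$ we have $f\ge\gamma(s)\ge\lambda s-\beta$, where $\beta=\lambda t-\gamma(t)$. The lemmas give

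$$
\overline{\mathrm{SC}}(T')\ge c+I_\varphi(T')\ge c+I_\varphi(T)\ge\lambda t-\beta=\gamma(t).
$$

For (c), put $a=(\beta+c)/\lambda$. Condition (A) says precisely that $a\ge0$ and $\varphi\ge\lambda\varphi_a$. Under the hypothesis of (c), $\varphi_a$ is a supremum of convex functions. So $\lambda\varphi_a$ is itself a generator satisfying (A). Being at most $\varphi$, it also satisfies (B). ∎

## 5. A Sublinear Number of Entropies Cannot Give Narrower Bounds

We first build two tasks that differ only in which classes receive which evidence.

**Lemma 6** *Let $(s,f)$ have a witness with $|\bar\rho|<1$ and load $A$, and put $\kappa=1/\max\{1,A\}$. For all large even $n$ there are two tasks with finite feature spaces and $n$ scored classes, each of prior $\kappa/n$, such that:*

1. *after a uniformly random permutation of the scored classes, their posterior vectors have the same distribution;*
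2. *their maximum macro scores are $s+o(1)$ and $f+o(1)$ as $n\to\infty$.*

*If $\psi$ is Lipschitz in $r$, uniformly in $p$, the errors are $O(1/n)$.*

**Proof** We construct a task from $\rho$. The construction from $\rho'$ is identical.

Let $n=2\ell$. If $\rho$ takes the value $\rho^{(i)}$ with probability $\alpha_i$, list that profile $\lfloor\alpha_i\ell\rfloor$ times. Fill each of the $O(1)$ remaining places with the average of the $\rho^{(i)}$, weighted by the fractional parts of $\alpha_i\ell$. This gives profiles $\rho_1,\dots,\rho_\ell$ with average exactly $\bar\rho$ and average value $s+O(1/\ell)$. Divide the $n$ classes into two halves and assign this list to each half.

Put

$$
L=\ell(1-|\bar\rho|),\qquad B=\lfloor L\rfloor,\qquad
\omega=\frac{\kappa(1-|\bar\rho|)}{1-\kappa|\bar\rho|}\le1 .
$$

The numbers $B(1-|\rho_k|)/L$, for $k\le\ell$, lie in $[0,1]$ and have integer sum $B$. The vertices of the polytope of such vectors are indicator vectors of $B$-element sets. These numbers are therefore the inclusion probabilities of some random $B$-element subset.

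The feature records the following three independent draws.

- One of the two halves, chosen uniformly.
- A $B$-element subset $S$ of the other half, with the above inclusion probabilities.
- A class $k$ of the chosen half and a level $p>0$, with probability $\kappa\rho_k(\{p\})/(\ell p)$. With the remaining probability $1-\kappa A$, no class is drawn and $p=0$.

The posterior assigns $p$ to class $k$, assigns $(1-p)\omega/B$ to each class in $S$, and gives the rest to class $0$. Since $\mathbb Ep=\kappa|\bar\rho|$, the prior of class $k$ is

$$
\frac{\kappa|\rho_k|}{2\ell}+\frac12(1-\kappa|\bar\rho|)\,\omega\,\frac{1-|\rho_k|}{L}=\frac\kappa n .
$$

Up to a permutation, the posterior vector depends only on $p$. The distribution of $p$, like the constants $B$ and $\omega$, depends only on $\bar\rho$ and $n$. This proves the first claim.

Say that a feature value *belongs* to $k$ if $k$ was drawn in the third step. Predictions of $k$ on such values correspond exactly to selections from $\rho_k$. So the average of the $V(\rho_k)$ is attainable.

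Conversely, take any classifier, and let $\xi_k$ be the recall that class $k$ gains on values not belonging to it. On those values $\eta_k\le1/B$, so

$$
\frac1n\sum_k\xi_k\le\frac1{\kappa B}=O(1/n).
$$

For large $n$, $1/B$ lies below every point in the support of $\bar\rho$. The extra predictions then cannot raise the precision of a non-zero selection. The score of class $k$ is therefore at most $V(\rho_k)+\Omega(\xi_k)$, where $\Omega$ is the modulus of continuity of $\psi$ in $r$. This also holds for the zero selection, because $\psi(p,0)=0$. By Markov's inequality the average of $\Omega(\xi_k)$ tends to $0$, uniformly over classifiers. In the Lipschitz case it is $O(1/n)$. ∎

A statistic that treats the classes asymmetrically may still separate these two tasks. We remove this possibility by the dimension count behind the Shapley–Folkman lemma (Starr, 1969).

**Lemma 7** *Take the two tasks of Lemma 6, let $m\ge n$, and fix any $d$ statistics on $m$ scored classes. There are two tasks with priors $\pi_k=\kappa/m$ on which all $d$ statistics agree. Their maximum macro scores are within $(d+1)n/m$ of those of the two given tasks.*

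**Proof** Form $N=\lfloor m/n\rfloor$ blocks of $n$ classes. For each block $j$, let $\alpha_j$ be a probability distribution on the permutations of its classes.

From either given task, build an $m$-class task as follows. With probability $n/m$ each, choose a block $j$, draw a permutation from $\alpha_j$, and run the given task on that block with its classes permuted. The feature also reveals the block and the permutation. For each leftover class, add a feature value of probability $1/m$, with posterior $\kappa$ on that class and $1-\kappa$ on class $0$. Every scored class then has prior $\kappa/m$.

Each statistic is an affine function of $\alpha=(\alpha_1,\dots,\alpha_N)$. When every $\alpha_j$ is uniform, the two constructions have the same posterior distribution, and hence the same vector of statistics $v\in\mathbb R^d$.

For each construction separately, the choices of $\alpha$ that give the value $v$ form a non-empty polytope. It is defined by non-negativity and $N+d$ linear equations, so a vertex has at most $N+d$ non-zero coordinates. Every block accounts for at least one of them. At a vertex, therefore, all but at most $d$ blocks use a single permutation. Choose such a vertex for each construction.

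The maximization of the score splits over the blocks, because predicting a class outside its block only adds false positives. A block with a single permutation has exactly the score of the given task. At most $(d+1)n$ classes lie outside such blocks, and each has a score in $[0,1]$. ∎

**Proof of Theorem 3(d)** Mix both members of the witness with the zero profile, using a small probability. This ensures $|\bar\rho|<1$, does not increase the load, and moves each of $s$ and $f$ by at most $\varepsilon/3$. Choose $n$ so that the errors in Lemma 6 are at most $\varepsilon/3$. Then apply Lemma 7 with $m\ge Cd$, where $C=\max\{n,\,6n/\varepsilon\}$. ∎

## 6. Optimal Bounds on the Maximum F-Score and Jaccard Index

We begin with a way to check condition (B). Let $\rho\ne0$ have F-score value $2\theta$, so that $0<\theta\le\frac12$. A selection $\sigma$ has F-score $2|\sigma|/(1+\int p^{-1}d\sigma)$. Selecting all of $\rho$ above $\theta$ therefore gives

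$$
\int(1-\theta/p)_+\,d\rho\le\theta .
$$

This is one half of the threshold equation of Zhao et al. (2013, Equation 48).

Any generator lies below its linear interpolation at $0,\theta,1$, namely

$$
g(\theta)\,p+\frac{g(1)-g(\theta)}{1-\theta}\,(p-\theta)_+ .
$$

Dividing by $p$ and integrating, we obtain

$$
\int g\,d\rho\le J\,g(1)+(1-J)\,g(\theta),
\qquad J=\frac{\theta}{1-\theta}. \tag{5}
$$

The right side equals $\int g\,d\rho_\theta$ for the profile $\rho_\theta=J\delta_1+(1-J)\delta_\theta$. This profile also has F-score value $2\theta$. Indeed, each of its selections satisfies $\int(1-\theta/p)\,d\sigma\le\theta$, with equality for $\sigma=J\delta_1$.

The extremal witnesses will come from splitting $\rho_\theta$. Given recalls $r_1,r_\theta\in(0,1]$, put $Z=J/r_1+(1-J)/r_\theta\ge1$ and

$$
\rho=\begin{cases}r_1\delta_1&\text{with probability }J/(r_1Z),\\ r_\theta\delta_\theta&\text{otherwise,}\end{cases}
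\qquad
\rho'=\begin{cases}\rho_\theta&\text{with probability }1/Z,\\0&\text{otherwise.}\end{cases} \tag{6}
$$

Both have mean $\rho_\theta/Z$.

### 6.1 The F-Score

Define $b_*$ as the unique solution in $(0,1/\sqrt2)$ of

$$
\max_{b\le u\le1/\sqrt2}Q(b,u)=1,
\qquad
Q(b,u)=\frac{(u-b)^2(1-u)(1+u)^2}{2bu^4}. \tag{7}
$$

Appendix A shows that $0.318<b_*<0.319$. Numerically, $b_*\approx0.31826$.

**Theorem 8 (optimal bounds on $\overline{\mathrm{FSC}}$)** *For the F-score, $\Delta=2b_*^2\approx0.2026$. With $\varphi(p)=2(\sqrt p-b_*)_+^2$, all tasks and weights satisfy*

$$
I_\varphi\le\overline{\mathrm{FSC}}\le I_\varphi+2b_*^2 .
$$

*For $\pi_k=w_k=1/m$, any $d\ge1$ statistics have width at least $2b_*^2-C\sqrt{d/m}$, where $C$ is an absolute constant.*

**Proof** For $0<b<1$ take $g(p)=2(1-b/\sqrt p)_+^2$. If $\sqrt p>b$ and $r>0$, the Cauchy–Schwarz inequality gives

$$
1=\Big(\frac b{\sqrt p}+1-\frac b{\sqrt p}\Big)^2
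\le\Big(\frac1p+\frac1r\Big)\Big(b^2+r\Big(1-\frac b{\sqrt p}\Big)^2\Big).
$$

If $\sqrt p\le b$, then $pr/(p+r)\le b^2$. In all cases, therefore,

$$
\frac{2pr}{p+r}\le2b^2+r\,g(p), \tag{8}
$$

with equality when $\sqrt p>b$ and $r=bp/(\sqrt p-b)$. This is (A) with $\lambda=1$, $\beta=2b^2$ and $c=0$.

For (B) we need the right side of (5) to be at most $2\theta$. Write $\theta=u^2$. If $u\le b$, this follows from $(1-b)^2\le1-u^2$. If $u>b$, expansion gives

$$
\frac{1-\theta}{2}\big(Jg(1)+(1-J)g(\theta)-2\theta\big)
=\frac{(1-u^2)^2(u-b)^2}{u^2}-2bu^2(1-u).
$$

This has the sign of $Q(b,u)-1$. So (B) holds for $b=b_*$, and Lemma 4 yields the two bounds together with $\Delta\le2b_*^2$.

Now let $b=b_*$, let $u$ attain the maximum in (7), and put $\theta=u^2$. Use the witness (6) with

$$
r_1=\frac b{1-b},\qquad r_\theta=\frac{bu^2}{u-b}.
$$

Appendix A checks that both recalls are less than $1$, so that $|\bar\rho|<1$, and that the load is less than $1$. Equality in (8) gives $s=2b^2+\int g\,d\bar\rho$. Since $Q(b,u)=1$, we have $V(\rho_\theta)=\int g\,d\rho_\theta$, and hence $f=\int g\,d\bar\rho$. Thus $s-f=2b_*^2$.

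The F-score is $2$-Lipschitz in $r$. Lemmas 6 and 7, with $\kappa=1$, give width at least $2b_*^2-O(1/n+dn/m)$. Choose an even $n$ of order $\sqrt{m/d}$. For bounded $m/d$, the claim is trivial once $C$ is large. ∎

The measure in Theorem 8 is the Bayes value of a simple per-example payoff. A predictor reports a class $k$ and a number $q\in[b_*,1]$, and receives

$$
\frac{2w_k}{\pi_k}\Big(1-\frac{b_*}{q}\Big)\big(\mathbf 1\{\mathsf y=k\}-b_*q\big).
$$

The best expected payoff is $I_\varphi$, because $2(1-b_*/q)(p-b_*q)$ is the tangent to $\varphi$ at $p=q^2$.

### 6.2 The Jaccard Index

**Theorem 9** *Let $v\approx0.7549$ be the real root of $v^3+v^2=1$. For the Jaccard index, $\Delta=v^3/(1+v^2)^2\approx0.175$. Theorem 3(a) holds with $c=0$ and the generator (2) for $a=\Delta$.*

**Proof** Put $a=v^3/(1+v^2)^2$. The function $p\,\psi(p,r)=p^2r/(r+p(1-r))$ is convex in $p$. Hence $\varphi_a$ is a generator, and it satisfies (A) with $\lambda=1$, $\beta=a$ and $c=0$.

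We have $g(1)=1-a$. Writing $o=(1-p)/p$, so that $\psi=1/(o+1/r)$, the argument for (8) gives $g(p)\le(1-\sqrt{ao})_+^2$.

The Jaccard index is the increasing function $F/(2-F)$ of the F-score $F$. The profile in (5) therefore has Jaccard value $J$, and $o=1/J$ at $p=\theta$. So (B) follows once $(1-J)(1-\sqrt{a/J})_+^2\le aJ$. This is trivial for $J=1$, and otherwise it is equivalent to

$$
\frac1{\sqrt a}\le\frac1{\sqrt J}+\sqrt{\frac J{1-J}} .
$$

The right side is least when $J=(1-J)^{3/2}$, that is, at $J=v^3$. There it equals $1/\sqrt a$. Lemma 4 now gives the bounds and $\Delta\le a$.

For the reverse inequality, use (6) with $J=v^3$, $r_1=1$ and $r_\theta=v$. Then $Z=v(1+v^2)$ and $\psi(\theta,v)=v^3/(1+v^2)$. Hence $s-f=v\,\psi(\theta,v)/Z=a$. ∎

## 7. Implications for the Infomax Principle

### 7.1 Pearson's Measure and Shannon's

There is a simpler measure for the F-score that needs no tuned constant. Put

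$$
\tau=\sum_k\frac{w_k}{\pi_k}\,\mathbb E\,\eta_k(\mathsf x)^2 .
$$

Then $1-\tau$ is a conditional entropy. For the macro average with $\pi_0=0$ we have $\tau=(1+\chi^2)/m$, where $\chi^2$ is Pearson's divergence of the joint distribution of $(\mathsf x,\mathsf y)$ from the product of its marginals. Scores of $\chi^2$ type have long performed well in text feature selection (Yang and Pedersen, 1997).

The next result is a class-averaged counterpart of the quadratic bounds on Bayes accuracy (Cover and Hart, 1967; Devijver, 1974). Its proof uses the proportional prediction rule of Goodman and Kruskal (1954).

**Theorem 10** *If $\min\{p,r\}\le\psi(p,r)\le\sqrt{pr}$, then every task satisfies*

$$
\tau\le\overline{\mathrm{SC}}\le\sqrt\tau .
$$

*Hence maximizing $\tau$ attains at least $t^2$ whenever some candidate feature attains $t$. For $\psi=\min\{p,r\}$ and $\psi=\sqrt{pr}$ this is optimal: $\gamma(t)=t^2$ and $\Delta=1/4$. For the F-score it is optimal within a factor of two, and*

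$$
\max\Big\{t^2,\ \frac{2t^2}{1+8t}\Big\}\le\gamma(t)\le\frac{2t^2}{1+t}.
$$

**Proof** Let $\tau_k=\mathbb E\eta_k^2/\pi_k$. The classifier $z_k=\eta_k$ has $p_k=r_k=\tau_k$, which proves the lower bound. For any classifier, the Cauchy–Schwarz inequality gives $p_kr_k\le\tau_k$. Concavity of the square root then proves the upper bound. Applying Theorem 3(d) to the statistic $\tau$ shows that $\gamma(t)\ge t^2$.

Example 1 gives the stated upper bounds on $\gamma$ for the minimum and for the F-score. For the geometric mean, take $\rho=t^2\delta_1$, and let $\rho'$ be $\delta_1$ with probability $t^2$ and zero otherwise.

For the remaining F-score bound, let $t>0$ and use (8) with $b^2=t/4$. Then $g(1)\le2$ and $g(\theta)\le2\theta/(4t)$. By (3), (8) and (5),

$$
V(\rho)-\frac t2\le\int g\,d\rho\le\Big(2+\frac1{4t}\Big)V(\rho).
$$

Averaging over a witness with $s\ge t$ gives $f\ge2t^2/(1+8t)$. ∎

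Shannon's entropy admits no such guarantee. The familiar examples that separate it from the error rate show this.

**Example 2** Take $m=B^j$ equally frequent classes, divided into groups of size $B$. The first feature reveals the group. The second reveals the class with probability $1-1/j$, and nothing otherwise. Both have Shannon conditional entropy $\log B$. The first has $\tau=1/B$, and hence $\overline{\mathrm{FSC}}\le B^{-1/2}$. The second has $\overline{\mathrm{FSC}}\ge1-1/j$. As $B,j\to\infty$, the width of Shannon's entropy tends to $1$.

### 7.2 Criteria with an Exact Information Measure

**Theorem 11** *A criterion has $\Delta=0$ if and only if, for some $\theta\in[0,1)$,*

$$
\psi(p,r)=\frac{r\,(1-\theta/p)_+}{1-\theta}\qquad(p>0).
$$

*In terms of true and false positives, this is the cost-sensitive gain $\big(\mathrm{TP}-\frac{\theta}{1-\theta}\mathrm{FP}\big)_+/\pi_k$.*

**Proof** For such a criterion, $V(\rho)=\int(1-\theta/p)_+\,d\rho/(1-\theta)$ is linear in $\rho$. So $\Delta=0$.

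Conversely, suppose $\Delta=0$ and apply Lemma 5 with $\lambda=1$ and $\beta=0$. Taking $r=0$ in (A) and $\rho=0$ in (B) gives $c=0$. Taking $\rho=r\delta_p$ then gives $\psi(p,r)=r\,g(p)$. In particular, $\varphi$ is continuous and $\varphi(1)=1$.

Suppose $p<1$ and $\varphi(p)>0$. Let $\sigma$ be an optimal selection from $\rho=(\delta_p+\delta_1)/2$. By (B), both inequalities in (3) are equalities. The second forces $\sigma=\rho$, and the first then forces $\varphi$ to be affine on $[p,1]$. Thus $\varphi$ is affine wherever it is positive, which means that $\varphi(p)=(p-\theta)_+/(1-\theta)$ for some $\theta\in[0,1)$. ∎

### 7.3 Linearly Many Entropies Do Better

For the F-score, the restriction to $o(m)$ statistics has the right order.

**Theorem 12** *For all $m$, priors and weights, the $50m$ conditional entropies $-\mathbb E(\eta_k-j/100)_+$, with $1\le k\le m$ and $1\le j\le50$, have F-score width less than $0.201$, and hence less than $2b_*^2$.*

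**Proof** Let $F_k$ be the maximum two-class F-score for class $k$ against the rest. Zhao et al. (2013, Section 6) show that $F_k=2\theta_k$, where $\theta_k$ is the unique zero of the strictly decreasing function $\theta\mapsto\mathbb E(\eta_k-\theta)_+-\pi_k\theta$. They also show that $F_k$ is attained by the decision region $A_k=\{\eta_k>\theta_k\}$. The listed entropies therefore confine $U=\sum_kw_kF_k$ to an interval of length $0.02$. Clearly $\overline{\mathrm{FSC}}\le U$.

Consider the multi-class classifier $z_k=\eta_k\mathbf 1_{A_k}$. If the region $A_k$ has precision $p$ and recall $r$, then $\int z_k\,d\mu=\pi_kr$. By the Cauchy–Schwarz inequality, $\int z_k\eta_k\,d\mu\ge\pi_kpr$. Class $k$ thus scores at least $2pr/(1+r)$, and its loss relative to $F_k$ is at most

$$
\frac{2pr(1-p)}{(p+r)(1+r)}\le\frac{2p(1-\sqrt p)}{1+\sqrt p}\le5\sqrt5-11<0.181 .
$$

The first step uses $(p+r)(1+r)\ge r(1+\sqrt p)^2$. The middle expression is largest at $\sqrt p=(\sqrt5-1)/2$. Adding the uncertainty $0.02$ in $U$ proves the claim. ∎

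## 8. Conclusion and Future Work

We have determined the minimax-optimal information measure for every class-averaged criterion in the sense of Section 2.2. It can always be taken in the form (1), and its worst-case accuracy is described by the planar region $\mathcal R$. For the F-score, this gives a prior-dependent answer to the question raised by Zhao et al. (2013), valid for any number of classes.

The remaining error cannot be removed by designing a better per-example loss. Such a loss measures how much evidence a feature provides. A class-averaged criterion also depends on how that evidence is shared among the classes, and detecting this requires a number of statistics that grows linearly with $m$.

Our optimality statements concern the worst case over $m$ and the priors and, for witnesses of load at most $1$, the limit of many equally frequent classes. A small number of classes or a particular prior may allow narrower bounds. It also remains open how many statistics are needed to determine the maximum macro F-score to a prescribed small error.

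## Appendix A. The Constant $b_*$

The maximum in (7) is continuous and strictly decreasing in $b$, so (7) has at most one solution. For $b\in[0.318,0.319]$, the function

$$
u\,\partial_u\log Q=\frac{2u}{u-b}-4-\frac u{1-u}+\frac{2u}{1+u}
$$

is decreasing on $(b,1/\sqrt2]$. Indeed, its derivative is $-2b/(u-b)^2-1/(1-u)^2+2/(1+u)^2$, which is negative for $u>0.3$. The function is positive at $u=0.56$ and negative at $u=0.57$. So the maximizer lies between these points, and on that interval $|\partial_u\log Q|<0.2$.

Direct evaluation gives $Q(0.318,0.565)>1.002$ and $Q(0.319,0.565)<0.992$. The maximum therefore exceeds $1$ at $b=0.318$, and at $b=0.319$ it is below $0.992\exp(0.001)<1$. Hence $b_*\in(0.318,0.319)$, with maximizer $u\in(0.56,0.57)$.

In these ranges $r_1=b/(1-b)<0.47$ and $r_\theta=bu^2/(u-b)<0.44$. The load of the witness (6) is $(J+(1-J)/\theta)/Z$. It is less than $1$ exactly when

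$$
u^4(1-2b)>(1-2u^2)(2b-u).
$$

The left side exceeds $0.035$, and the right side is below $0.030$.
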